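\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TSNE}{\textup{t-SNE}}
\newcommand{\IM}{\mathsf{Im}(\TSNE_{\rho,n})}
\newcommand{\Sil}{\bar{\mathcal S}}
\DeclareMathOperator{\diam}{diam}

\title{t-SNE hides outliers, by the law of cosines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergam, Snoeck and Verma proved that every stationary t-SNE embedding of $n$
points has outlier number at most $3.266+o_n(1)$, whatever the input. We deduce
this in a few lines from the law of cosines, with the smaller constant
$\sqrt7<2.646$. We also shorten the proofs of their two main results on cluster
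salience.
\end{abstract}

\section{Introduction}

Readers of a t-SNE plot \citep{vdm} are tempted to take its gaps at face value.
\citet{bsv} showed that this can go wrong in two ways. The plot does not
determine how well separated the input clusters are, and it cannot place one
point very far from the rest. The second statement, their Theorem~9, is the one
they call their main theorem, and it has the most technical proof. They also
refer to their Theorems~3 and~5, on clusters, as main results.

This note proves all three at full strength, using no result from their paper.
It has two parts.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Cluster salience from one explicit lift:} We obtain both cluster
theorems by giving each input point an extra coordinate of its own, see
Theorems~\ref{thm:impostor} and~\ref{thm:perturb}. The mechanism is the original
one, but Schoenberg's embedding criterion, scale invariance and uniqueness of the
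bandwidths are no longer needed.

\item \textbf{Outliers from one identity:} Our main contribution is a short proof
of the outlier theorem, see Theorem~\ref{thm:outlier} and
Appendix~\ref{app:main}. We differentiate the loss as the outlier moves toward its
nearest neighbor. By the law of cosines, every geometric coefficient in this
derivative lies between $\frac12$ and $1$, and the theorem follows in one line.
The proof needs no convex geometry, angle estimate or numerical approximation,
and its conclusion is stronger than the original for every $n$.
\end{enumerate}

\section{Related Work}

\subsection{Guarantees and Analysis of t-SNE}

\citet{ls} and \citet{ahk} gave conditions under which the early exaggeration
phase of t-SNE recovers well-separated clusters, and \citet{cm} related this phase
to spectral clustering. \citet{jw} studied the gradient flow and the existence of
minimizers. \citet{hm} used symmetries of the input to study the abundance of
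critical points.

\subsection{Limitations of t-SNE}

\citet{sg} observed experimentally that t-SNE represents outliers poorly.
\citet{lm} showed that global minimizers collapse into a small ball when the input
affinities are nearly uniform. Part of their argument also balances the forces on
an extreme point, but it relies on that near-uniformity.

The closest work is \citet{bsv}, which contains the only earlier proof of the
outlier theorem that we know. From it we keep the plan of using stationarity at
the outlier to compare its total input and output affinities, and the counting
bound on the latter. The lower bound $1/(2n)$ on the former goes back to
\citet{vdm}. What we replace is the geometric argument connecting the two totals,
which makes up most of the original proof.

The cluster theorems rest on the invariance of the input affinities under a shift
of all squared distances, studied by \citet{lv} and applied to these questions by
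\citet{bsv}. Such shifts are classical in multidimensional scaling
\citep{lingoes}, and realizing them by orthogonal extra coordinates is folklore.

\section{Preliminaries}

We index points by $[n]=\{0,\dots,n-1\}$ and allow repeated points; deleting a
point deletes one copy. An input is $X=\{x_i\}_{i\in[n]}\subset\R^{n-1}$, and an
output is $Y=\{y_i\}_{i\in[n]}\subset\R^d$, with $d\geq1$ arbitrary. For $j\neq i$
put
\[
P_{j|i}(\sigma)=\frac{\exp(-\|x_i-x_j\|^2/2\sigma^2)}
{\sum_{k\neq i}\exp(-\|x_i-x_k\|^2/2\sigma^2)},
\]
extended to $\sigma\in\{0,\infty\}$ by taking limits. Given a perplexity
$\rho\in[1,n-1]$, the bandwidth $\sigma_i\in[0,\infty]$ brings the entropy of
$P_{\cdot|i}(\sigma_i)$ as close as possible to $\log_2\rho$. In case of a tie we
take the smallest such bandwidth. The input and output affinities are, for
$i\neq j$,
\[
P_{ij}=\frac{P_{j|i}(\sigma_i)+P_{i|j}(\sigma_j)}{2n},\qquad
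Q_{ij}=\frac{(1+\|y_i-y_j\|^2)^{-1}}{Z},\qquad
Z=\sum_{k\neq l}(1+\|y_k-y_l\|^2)^{-1}.
\]
Both are symmetric probability distributions on ordered pairs. Because
$P_{\cdot|i}$ sums to one,
\begin{equation}\label{eq:row}
\sum_{j:\,j\neq i}P_{ij}\geq\frac1{2n}\qquad\text{for every } i.
\end{equation}
The t-SNE loss is $\mathcal L_X(Y)=\sum_{i\neq j}P_{ij}\log(P_{ij}/Q_{ij})$. Up to
a constant it equals $\sum_{i\neq j}P_{ij}\log(1+\|y_i-y_j\|^2)+\log Z$, and
differentiation gives the usual formula
\begin{equation}\label{eq:grad}
\nabla_{y_i}\mathcal L_X(Y)=4\sum_{j:\,j\neq i}(P_{ij}-Q_{ij})\,
\frac{y_i-y_j}{1+\|y_i-y_j\|^2}.
\end{equation}

\begin{definition}
Write $\TSNE_\rho(X)=\{Y:\nabla_Y\mathcal L_X(Y)=0\}$ for the \textbf{stationary
embeddings} of $X$, and $\IM$ for the union of these sets over all $n$-point
inputs.
\end{definition}

Complete proofs of the statements below are in the appendices.

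\section{Misrepresentation of Cluster Salience}

Cluster separation is measured by the following standard index.

\begin{definition}
Fix a partition of $[n]$ into $k\geq2$ clusters, each of size at least two. Let
$a(i)$ be the mean distance from $x_i$ to the other members of its cluster. Let
$b(i)$ be the minimum, over the other clusters, of the mean distance from $x_i$ to
that cluster. The \textbf{average silhouette score} is
\[
\Sil(X)=\frac1n\sum_{i\in[n]}\frac{b(i)-a(i)}{\max\{a(i),b(i)\}},
\]
and it is well defined when no denominator vanishes.
\end{definition}

\subsection{Different Inputs, Same Output}

The score can be shrunk by any factor with no effect on the stationary embeddings.

\begin{theorem}[{\citealp[Theorem 3]{bsv}}]\label{thm:impostor}
Let $X\subset\R^{n-1}$ be an $n$-point dataset, and fix a partition as above for
which $\Sil(X)$ is well defined. For each $\epsilon\in(0,1]$ there is an $n$-point
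dataset $X_\epsilon\subset\R^{n-1}$ with
\[
\Sil(X_\epsilon)=\epsilon\,\Sil(X)\qquad\text{and}\qquad
\TSNE_\rho(X_\epsilon)=\TSNE_\rho(X)\quad\text{for all }\rho\in[1,n-1].
\]
\end{theorem}

\subsection{Different Outputs, Similar Inputs}

In the other direction, any two possible outputs arise from almost identical
inputs.

\begin{theorem}[{\citealp[Theorem 5]{bsv}}]\label{thm:perturb}
Let $n\geq2$, $\rho\in[1,n-1]$, $\epsilon>0$ and $Y,Y'\in\IM$. There are $n$-point
datasets $X,X'\subset\R^{n-1}$ with $Y\in\TSNE_\rho(X)$, $Y'\in\TSNE_\rho(X')$ and
\[
1-\epsilon\leq\frac{\|x_i-x_j\|^2}{\|x'_i-x'_j\|^2}\leq1+\epsilon
\qquad\text{for all }i\neq j.
\]
\end{theorem}

Both theorems come from the lift $x_i\mapsto(x_i,\sqrt{t/2}\,e_i)$. It leaves the
loss unchanged, while all ratios of interpoint distances tend to one as
$t\to\infty$. See Appendix~\ref{app:clusters}.

\section{Misrepresentation of Outliers}

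\citet{bsv} measure an outlier by the width of the margin that separates it from
the remaining points.

\begin{definition}\label{def:outlier}
The \textbf{outlier number} $\alpha(Y)$ is the largest $\alpha\geq0$ for which a
hyperplane separates some $y_i$ from $Y\setminus\{y_i\}$ with margin width at
least $\alpha\cdot\max\{1,\diam(Y\setminus\{y_i\})\}$.
\end{definition}

Such a margin is never wider than the distance from $y_i$ to its nearest neighbor.
We bound that distance directly.

\begin{theorem}\label{thm:outlier}
Let $n>2$, $\rho\in[1,n-1]$ and $Y\in\IM$. Take any point of $Y$, let $\gamma$ be
the distance to its nearest neighbor, and let $\beta$ be the diameter of the other
$n-1$ points. Then
\begin{equation}\label{eq:main}
1+\gamma^2\leq\frac{4n}{n-2}\,(1+\beta^2).
\end{equation}
Consequently,
\[
\alpha(Y)\leq\sqrt{7+\frac{16}{n-2}}=\sqrt7+o_n(1).
\]
\end{theorem}

This contains the bound $\alpha(Y)\leq3.266+o_n(1)$ of \citet[Theorem 9]{bsv}. For
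$n\geq7$ it gives that bound with no error term.

The simplification comes from the direction in which the gradient is tested. Put
the outlier $y_0$ at the origin. For every vector $v$, stationarity says that the
coefficients $\langle v,y_j\rangle/(1+\|y_j\|^2)$ have the same sum against
$P_{0j}$ as against $Q_{0j}$. The original proof takes $v$ normal to a
maximum-margin hyperplane. It bounds the angle between $v$ and $y_j$ by projecting
onto a convex hull, and separately bounds $\|y_j\|/(1+\|y_j\|^2)$ from above and
below. It then reduces the resulting expression in $\alpha,\beta,\gamma$ to a
rational function of degree six in $\alpha$, which is estimated numerically.

We take $v=y_1$, the nearest neighbor, and do not split the coefficient into an
angle and a length. The law of cosines
\[
2\langle y_1,y_j\rangle=\|y_j\|^2+\gamma^2-\|y_j-y_1\|^2
\]
compares its numerator directly with its denominator. As soon as
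$\gamma^2\geq1+\beta^2$, every coefficient lies in $[\frac12,1]$. The input
affinity of the outlier is then at most twice its output affinity, which
gives~\eqref{eq:main}.

We have chosen the constant $\sqrt7$ for the shortest proof. The next statement,
which is not needed for Theorem~\ref{thm:outlier}, shows that the same identity
gives slightly more and that no argument can bring the constant below one.

\begin{proposition}\label{prop:constant}
Let $n>2$ and $\rho\in[1,n-1]$. Every $Y\in\IM$ has
$\alpha(Y)\leq1+\sqrt2+o_n(1)$. If $\rho\leq n-2$, then some $Y\in\IM$ has
$\alpha(Y)>1$.
\end{proposition}

\section{Discussion}

The outlier theorem uses very little about t-SNE. The input enters only through
the row sum~\eqref{eq:row}, and stationarity is needed for one point in one
direction. The bound therefore holds for any affinities obtained by symmetrizing
conditional distributions as above, including sparse nearest-neighbor ones. By
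Proposition~\ref{prop:constant}, the best asymptotic constant lies in
$[1,1+\sqrt2]$. We have not determined it.

\begin{thebibliography}{99}

\bibitem[Arora et~al.(2018)]{ahk}
S.~Arora, W.~Hu and P.~K. Kothari.
An analysis of the t-SNE algorithm for data visualization.
In \emph{Conference on Learning Theory}, 2018.

\bibitem[Bergam et~al.(2026)]{bsv}
N.~Bergam, S.~Snoeck and N.~Verma.
t-SNE exaggerates clusters, provably.
In \emph{International Conference on Learning Representations}, 2026.
arXiv:2510.07746.

\bibitem[Cai \& Ma(2022)]{cm}
T.~T. Cai and R.~Ma.
Theoretical foundations of t-SNE for visualizing high-dimensional clustered data.
\emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Haridas \& Murray(2026)]{hm}
N.~Haridas and R.~Murray.
On the abundance of critical points of the t-SNE energy.
arXiv:2609.04379, 2026.

\bibitem[Jeong \& Wu(2024)]{jw}
S.~Jeong and H.-T. Wu.
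Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold.
arXiv:2401.17675, 2024.

\bibitem[Lee \& Verleysen(2011)]{lv}
J.~A. Lee and M.~Verleysen.
Shift-invariant similarities circumvent distance concentration in stochastic
neighbor embedding and variants.
\emph{Procedia Computer Science}, 4:538--547, 2011.

\bibitem[Li \& Mossel(2026)]{lm}
R.~Li and E.~Mossel.
Some theoretical limitations of t-SNE.
arXiv:2604.13295, 2026.

\bibitem[Linderman \& Steinerberger(2019)]{ls}
G.~C. Linderman and S.~Steinerberger.
Clustering with t-SNE, provably.
\emph{SIAM Journal on Mathematics of Data Science}, 1(2):313--332, 2019.

\bibitem[Lingoes(1971)]{lingoes}
J.~C. Lingoes.
Some boundary conditions for a monotone analysis of symmetric matrices.
\emph{Psychometrika}, 36:195--203, 1971.

\bibitem[Schubert \& Gertz(2017)]{sg}
E.~Schubert and M.~Gertz.
Intrinsic t-stochastic neighbor embedding for visualization and outlier detection.
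In \emph{Similarity Search and Applications}, pp.~188--203, 2017.

\bibitem[van der Maaten \& Hinton(2008)]{vdm}
L.~van der Maaten and G.~Hinton.
Visualizing data using t-SNE.
\emph{Journal of Machine Learning Research}, 9:2579--2605, 2008.

\end{thebibliography}

\appendix

\section{Appendix: Misrepresentation of Cluster Salience}\label{app:clusters}

\begin{lemma}\label{lem:lift}
For every $n$-point dataset $X$ and $t\geq0$ there is an $n$-point dataset
$X_{+t}\subset\R^{n-1}$ with squared distances $\|x_i-x_j\|^2+t$ for $i\neq j$. It
satisfies $\TSNE_\rho(X_{+t})=\TSNE_\rho(X)$ for all $\rho\in[1,n-1]$.
\end{lemma}

\begin{proof}
Let $(e_i)_{i\in[n]}$ be the standard basis of $\R^n$. The $n$ points
$(x_i,\sqrt{t/2}\,e_i)$ have the required distances. Their affine span has
dimension at most $n-1$, so they have an isometric copy in $\R^{n-1}$. The factor
$e^{-t/2\sigma^2}$ cancels from $P_{j|i}(\sigma)$, which is therefore unchanged
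for all $\sigma$, including the two limiting values. Hence the bandwidths, the
matrix $P$ and the loss are unchanged.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:impostor}}]
For $X_{+t}$, the quantities $a(i)$ and $b(i)$ are continuous and nondecreasing in
$t$, and both are asymptotic to $\sqrt t$ as $t\to\infty$. So $\Sil(X_{+t})$ is
well defined and continuous on $[0,\infty)$, starts at $\Sil(X)$, and tends to
$0$. It thus equals $\epsilon\,\Sil(X)$ at some $t$ (at $t=0$ if $\Sil(X)=0$).
Take $X_\epsilon=X_{+t}$ and apply Lemma~\ref{lem:lift}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:perturb}}]
Choose inputs $U,U'$ with $Y\in\TSNE_\rho(U)$ and $Y'\in\TSNE_\rho(U')$. The
finitely many ratios $(\|u_i-u_j\|^2+t)/(\|u'_i-u'_j\|^2+t)$ tend to $1$ as
$t\to\infty$. Take $X=U_{+t}$ and $X'=U'_{+t}$ with $t$ large, and apply
Lemma~\ref{lem:lift}.
\end{proof}

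\section{Appendix: Misrepresentation of Outliers}

\subsection{Proof of the Main Theorem}\label{app:main}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:outlier}}]
Relabel and translate so that the chosen point is $y_0=0$ and $y_1$ is a nearest
neighbor. We may assume $\gamma^2\geq1+\beta^2$, since otherwise
$1+\gamma^2<2+\beta^2$ and \eqref{eq:main} holds. For $j\geq1$ we have
$\|y_j-y_1\|\leq\beta$ and $\gamma\leq\|y_j\|$, so
\[
1+\|y_j\|^2\;\leq\;\|y_j\|^2+\gamma^2-\|y_j-y_1\|^2\;\leq\;2\|y_j\|^2 .
\]
The middle expression is $2\langle y_1,y_j\rangle$. Therefore
\[
c_j:=\frac{\langle y_1,y_j\rangle}{1+\|y_j\|^2}\in\Big[\frac12,\,1\Big].
\]
By \eqref{eq:grad}, the equation
$\langle y_1,\nabla_{y_0}\mathcal L_X(Y)\rangle=0$ reads
$\sum_jP_{0j}c_j=\sum_jQ_{0j}c_j$. The ordered pairs that avoid $y_0$ give
$Z\geq(n-1)(n-2)/(1+\beta^2)$. Starting from \eqref{eq:row}, we get
\begin{equation}\label{eq:chain}
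\frac1{4n}\;\leq\;\sum_{j\geq1}P_{0j}c_j\;=\;\sum_{j\geq1}Q_{0j}c_j
\;\leq\;\frac{n-1}{(1+\gamma^2)Z}\;\leq\;\frac{1+\beta^2}{(n-2)(1+\gamma^2)},
\end{equation}
which is \eqref{eq:main}.

With $K=4n/(n-2)$, it follows that
$\gamma^2\leq(K-1)+K\beta^2\leq(2K-1)\max\{1,\beta\}^2$. A margin separating $y_0$
from $y_1$ has width at most $\gamma$, and the point $y_0$ was arbitrary. Hence
$\alpha(Y)^2\leq2K-1=7+16/(n-2)$.
\end{proof}

\subsection{The Constant}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:constant}}]
\emph{Upper bound.} Keep the notation above and put $m=\max\{1,\beta\}$. If
$\gamma^2<1+\beta^2$, then $\gamma<\sqrt2\,m$. Otherwise
\[
2c_j=1+\frac{\gamma^2-1-\|y_j-y_1\|^2}{1+\|y_j\|^2}
\leq1+\frac{\gamma^2-1}{1+\gamma^2}=\frac{2\gamma^2}{1+\gamma^2}.
\]
Using this in \eqref{eq:chain} in place of $c_j\leq1$ gives
$(\gamma+1/\gamma)^2\leq K+K\beta^2\leq2Km^2$. Subtracting $4$ from the first
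inequality gives $(\gamma-1/\gamma)^2\leq(K-4)+K\beta^2\leq(2K-4)m^2$. Take square
roots and add. Since $K\to4$,
\[
\frac{\gamma}{m}\leq\frac{\sqrt{2K}+\sqrt{2K-4}}{2}=1+\sqrt2+o_n(1).
\]

\emph{Lower bound.} Let $\rho\leq n-2$ and $x_1=\dots=x_{n-1}\neq x_0$. Then
$P_{\cdot|0}$ is uniform at every bandwidth. For $j\geq1$, the distribution
$P_{\cdot|j}(0)$ is uniform on the other $n-2$ copies and has entropy
$\log_2(n-2)\geq\log_2\rho$. At a positive bandwidth all its masses are below
$1/(n-2)$, so its entropy is larger still. Thus $\sigma_j=0$, and for distinct
$j,k\geq1$,
\[
P_{0j}=\frac1{2n(n-1)},\qquad P_{jk}=\frac1{n(n-2)},\qquad
\frac{P_{jk}}{P_{0j}}=1+\frac n{n-2}.
\]
Place $y_1=\dots=y_{n-1}$ at distance $\sqrt{n/(n-2)}$ from $y_0$. Then
$Q_{jk}/Q_{0j}=P_{jk}/P_{0j}$, and both matrices sum to one, so $Q=P$. Hence $Y$
is a global minimizer of the loss. In particular it is stationary, and
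$\alpha(Y)\geq\sqrt{n/(n-2)}>1$.
\end{proof}

\end{document}
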